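# Sharp Limits on Irregular Selection for the Block-wise Incremental Gradient Method

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper, we determine how far the essentially cyclic selection rule can be relaxed in Block-wise Incremental Gradient with Averaging (BIG-A), a constant step-size method for coercive sums of smooth, possibly nonconvex functions. For deterministic selection, the rule is necessary and sufficient for convergence on all such problems from all initial conditions. We then let the stored gradient blocks be refreshed by independent renewal processes, with at least two components and two variables. Almost sure convergence for small step sizes holds on all problems if and only if every waiting time has an exponential moment. Under the Polyak-Łojasiewicz condition, it holds if and only if every waiting time has a finite mean. The main result is an explicit convex sum of two functions, one of them concave, with a single stationary point. If the waiting times have finite means and a designated one has no exponential moment, the iterates are unbounded with a probability that tends to one as the step size tends to zero.**

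## I. Introduction

Consider the finite-sum problem

$$\min_{x\in\mathbb R^n} f(x):=\sum_{s=1}^S f_s(x), \tag{1}$$

with smooth, possibly nonconvex components. For large $S$ and $n$, Carnevale, Notarnicola, and Notarstefano [1] proposed BIG-A. The method stores each block of each component gradient, refreshes the entries indicated by an external signal, and moves along their sum with a constant step size. Their theorem, whose proof is sketched through singular perturbations, gives convergence to the stationary set without the Polyak-Łojasiewicz (PL) condition. It requires an essentially cyclic signal, which they regard as the weakest reasonable hypothesis. We ask how much this hypothesis can actually be weakened.

Earlier work falls into three groups: (i) bounded delays, (ii) random sampling, and (iii) general unbounded delays.

The incremental aggregated gradient method was introduced in [2] and analyzed under bounded delays in [3], [4]. There, as in [1], boundedness serves as a sufficient condition.

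Random sampling produces unbounded delays. Convergence of aggregated gradients is known for independent sampling [5] and for sampling by a finite Markov chain [6], [7]. Powell and Lyu [8] analyze a surrogate method under any sampling whose conditional expected return times are uniformly bounded. In all these models the waiting times have exponential tails. For [8], this follows by iterating Markov's inequality.

Polynomial tails are enough for asynchronous coordinate methods with constant step sizes [9], [10]. For aggregated gradients, Wu et al. [11] handle growing deterministic delays by using diminishing step sizes. In system theory, switched linear systems tolerate a small fraction of time in unstable modes [12], while mean-square stability under renewal sampling is sensitive to the tail of the sampling intervals [13]. We know of no previous necessary and sufficient condition on the selection for convergence of a constant step-size aggregated gradient method.

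We establish three such conditions. In each, the step size may be as small as desired and may depend on the problem.

| Selection | Problems (smooth components, coercive sum) | Exact condition on waiting times |
|---|---|---|
| Deterministic | All | Bounded |
| Independent renewal, $S\ge2$, $n\ge2$ | All | Some exponential moment |
| Independent renewal, $S\ge2$ | PL or strongly convex sum | Finite mean |

The main contribution is the necessity in the second row. It shows that the exponential tails present in [5]–[8] are indispensable for BIG-A, even when only almost sure convergence is requested. It also shows the price of dropping the PL condition. The requirement jumps from one moment to an exponential moment already for convex sums with growth of order $2+\alpha$, for any $\alpha>0$.

As a side contribution, we prove two convergence theorems that contain the main results of [1]. They use standard descent estimates, and the second borrows from [12] the idea of balancing stable and unstable periods.

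Section II states the results. Section III constructs the main example, and Section IV proves the other statements. The appendices contain the convergence theorems and a lemma on renewal processes.

*Notation:* Intervals of time contain integers only. The variable $x$ is split into blocks $x_1,\dots,x_B$, and $\nabla_b$ is the gradient with respect to $x_b$. We write $X:=\{x\mid\nabla f(x)=0\}$ and $f^\star:=\min f$. The vector $G(x)$ stacks all the blocks $\nabla_bf_s(x)$.

## II. BIG-A under General Signals: Description and Convergence Limits

Fix $S$, $n$, and the partition into blocks. Given a step size $\gamma>0$ and a signal $c^t_{b,s}\in\{0,1\}$, BIG-A reads

$$x_b^{t+1}=x_b^t-\gamma\sum_{s=1}^S d^t_{b,s},\qquad
d^{t+1}_{b,s}=\begin{cases}\nabla_bf_s(x^t)&\text{if }c^t_{b,s}=1,\\ d^t_{b,s}&\text{otherwise.}\end{cases}\tag{2}$$

This is the system analyzed in [1, Eq. (9)]; Eqs. (2) and (4b) there contain misprints. We keep the problem class of [1].

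*Assumption 2.1:* Each $\nabla f_s$ is $L$-Lipschitz for some $L>0$, and $f$ is radially unbounded. ■

The convergence property of interest is

$$\operatorname{dist}(x^t,X)\to0\quad\text{and}\quad d^t-G(x^t)\to0. \tag{3}$$

A deterministic or random signal is *safe* for a class of problems if every problem in the class admits $\bar\gamma>0$ with the following property: for each $\gamma\in(0,\bar\gamma)$ and each $(x^0,d^0)$, (3) holds almost surely.

For a given pair $(b,s)$, let $t_0<t_1<\cdots$ be its selection times and $\ell_k:=t_{k+1}-t_k$ its *gaps*. Let $\tau_{b,s}(t)$ be its last selection time strictly before $t$, or $0$ if there is none. An initialization is *exact* if $d^0=G(x^0)$. In that case $d^t_{b,s}=\nabla_bf_s(x^{\tau_{b,s}(t)})$ for all $t$.

The *age* of the table is $a^t:=\max_{b,s}(t-\tau_{b,s}(t))$. The signal is *essentially cyclic* if $\sup_ta^t<\infty$, which is equivalent to [1, Assumption 2.2].

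*Theorem 2.2:* A deterministic signal is safe for the problems satisfying Assumption 2.1 if and only if it is essentially cyclic. If it is not, there is a problem with $L=1$ on which, for every $\gamma\in(0,1/2]$, (3) fails from some exact initialization. ■

The bad initial condition in Theorem 2.2 depends on the entire signal. This leaves room for unbounded random gaps drawn after the initial condition is fixed. We call a signal *tight* if

$$\lim_{K\to\infty}\limsup_{N\to\infty}\frac{\#\{t<N\mid a^t>K\}}{N}=0. \tag{4}$$

Since $a^{t+1}\le a^t+1$, at least $a^t-K$ times in $[0,t]$ have age above $K$. Hence tightness implies $a^t=o(t)$.

A pair is of *renewal type* if $t_0$ is deterministic and its gaps are independent copies of a finite random variable $\ell\ge1$. A *renewal signal* consists of mutually independent pairs of renewal type. This model includes signals with at most one selection per iteration, obtained by giving each pair its own residue class modulo $SB$.

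A renewal signal with finite mean gaps is almost surely tight. Indeed, during a gap $\ell_k$ the age of a pair exceeds $K$ exactly $(\ell_k-K)_+$ times. By the strong law of large numbers, the upper limit in (4) is therefore at most

$$\sum_{b,s}\mathbb E(\ell_{b,s}-K)_+. \tag{5}$$

We can now state the main result.

*Theorem 2.3:* Let $S\ge2$, $n\ge2$, and $\alpha>0$, and let the signal be almost surely tight. Assume that some pair is of renewal type, is independent of the collection of all other pairs, and satisfies $\mathbb Ee^{\lambda\ell}=\infty$ for all $\lambda>0$. Then there is a problem satisfying Assumption 2.1, not depending on the gap law, such that:

(i) $f$ is convex, $X=\{0\}$, and $\liminf_{x\to0}(f(x)-f^\star)/\|x\|^{2+\alpha}>0$;

(ii) for every exact initialization with $x^0$ outside a fixed hyperplane,

$$\lim_{\gamma\downarrow0}\ \mathbb P\Big(\sup_t\|x^t\|=\infty\Big)=1. \tag{6}$$

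The same $f$ can also be split into components that are bounded below and satisfy Assumption 2.1, in such a way that (6) holds for the event $\{\limsup_t\|x^t\|\ge1\}$. ■

For instance, the theorem applies when $\mathbb P(\ell>h)=e^{-\sqrt h}$, although all moments of $\ell$ are then finite. With an infinite mean, even strong convexity does not help.

*Theorem 2.4:* Let $S\ge2$, and consider a renewal signal in which some gap law has infinite mean. Then there are a quadratic problem with strongly convex $f$ and an exact initialization such that, for Lebesgue-almost every $\gamma>0$, the iterates are almost surely unbounded. ■

These examples match the convergence theorems in the appendices.

*Corollary 2.5:* Let $S\ge2$ and consider a renewal signal.

(i) If $n\ge2$, it is safe for the problems satisfying Assumption 2.1 if and only if every gap law satisfies $\mathbb Ee^{\lambda\ell}<\infty$ for some $\lambda>0$.

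(ii) It is safe for the subclass with $f$ satisfying the PL condition if and only if every gap law has finite mean. The same holds for the subclass with $f$ strongly convex. With finite means and small $\gamma$, both $f(x^t)-f^\star$ and $d^t-G(x^t)$ almost surely vanish at a linear rate on these subclasses. ■

## III. Proof of Theorem 2.3

We choose a problem on which BIG-A is the interconnection of a slow and a fast subsystem (Section III-A). The slow state approaches zero at a polynomial rate and keeps displacing the equilibrium of the fast state (Section III-B). The fast subsystem is exponentially unstable while one table entry is frozen, so a gap of order $\log t$ can amplify this displacement to order one (Section III-C). Such gaps keep occurring when there is no exponential moment (Section III-D).

### A. The Problem as an Interconnected System

Let $Q=(b,s)$ be the pair in the statement, and let $P=(b,s')$ with $s'\ne s$. Let $u$ be a coordinate in block $b$. Let $w$ be any other coordinate, say in block $b'$, and let $y$ collect the remaining ones. Define

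$$\psi(w):=(1+|w|^{2+\alpha})^{1/(2+\alpha)}-1,$$

$$f(x):=\log\cosh\big(u+\psi(w)\big)+2\psi(w)+\tfrac12\|y\|^2. \tag{7}$$

The function $\psi$ is convex, and $\psi'$ and $\psi''$ are bounded. Thus $f$ has a bounded Hessian, and it is radially unbounded. The function $g(z):=\log\cosh z+z$ is convex and increasing, so $f=g(u+\psi)-u+\psi+\frac12\|y\|^2$ is convex. Moreover,

$$\partial_uf=\tanh(u+\psi),\qquad \partial_wf=\big(2+\tanh(u+\psi)\big)\psi',$$

which gives $X=\{0\}$. Near the origin, $f$ dominates a positive multiple of $u^2+|w|^{2+\alpha}+\|y\|^2$. This proves (i).

Fix $R\ge1$ and a function $\chi$ with Lipschitz derivative such that $\chi(u)=u^2/2$ for $|u|\le R$. Set

$$f_s:=f+\chi(u),\qquad f_{s'}:=-\chi(u),$$

and let all other components vanish. We use an exact initialization with $w^0\ne0$. By symmetry, we take $w^0>0$.

Let $q^t$ be the $u$-coordinate of $d^t_Q$, and let $-p^t$ be that of $d^t_P$. Whenever $|u^t|\le R$, system (2) gives

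$$u^{t+1}=u^t+\gamma(p^t-q^t),\qquad p^{t+1}=\begin{cases}u^t&\text{if }c_P^t=1,\\p^t&\text{otherwise,}\end{cases}\tag{8}$$

$$q^{t+1}=\begin{cases}u^t+\tanh\big(u^t+\psi(w^t)\big)&\text{if }c_Q^t=1,\\q^t&\text{otherwise.}\end{cases}\tag{9}$$

At all times, with $\tau:=\tau_{b',s}$,

$$w^{t+1}=w^t-\gamma\,\partial_wf(x^{\tau(t)}). \tag{10}$$

### B. Slow Subsystem

Set $\theta:=1/(1+(w^0)^{2+\alpha})$, $\kappa:=3\cdot2^{2+\alpha}$, $\nu:=2+2/\alpha$, and

$$A:=\sup_{t\ge0}\big[\kappa(a^t+1)-\alpha\theta(t-a^t)\big].$$

The random variable $A$ does not depend on $\gamma$. It is almost surely finite because $a^t=o(t)$.

*Lemma 3.1:* There is a deterministic $c_0=c_0(\gamma,\alpha,w^0)>0$ such that, if $\gamma A\le(w^0)^{-\alpha}$, then

$$\psi(w^t)-\psi(w^{t+1})\ge c_0(t+1)^{-\nu}\quad\text{for all }t\ge0. \tag{11}$$

■

*Proof:* For $0<w\le w^0$ and every $u$,

$$\theta w^{1+\alpha}\le\psi'(w)\le\partial_wf\le3w^{1+\alpha}. \tag{12}$$

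We show by induction that $w^0\ge\dots\ge w^t>0$ and $w^{\tau(i)}\le2w^i$ for all $i\le t$. This is clear for $t=0$.

Assume it holds at $t$. For $i<t$, (10) and (12) give $w^{i+1}\le w^i(1-\gamma\theta(w^i)^\alpha)$. Since $(1-z)^{-\alpha}\ge1+\alpha z$ for $z<1$, we get $(w^{i+1})^{-\alpha}\ge(w^i)^{-\alpha}+\alpha\gamma\theta$. Therefore

$$(w^{\tau(t)})^{-\alpha}\ge(w^0)^{-\alpha}+\alpha\gamma\theta(t-a^t)\ge\gamma\kappa(a^t+1).$$

Each of the at most $a^t+1$ steps from $\tau(t)$ to $t+1$ uses a sample of $w$ not exceeding $2w^{\tau(t)}$. Hence

$$w^{\tau(t)}-w^{t+1}\le\tfrac12\gamma\kappa(a^t+1)(w^{\tau(t)})^{1+\alpha}\le\tfrac12w^{\tau(t)}.$$

Thus $0<w^{t+1}\le w^t$ and $w^{\tau(t+1)}\le w^{\tau(t)}\le2w^{t+1}$, which completes the induction.

It follows that $w^t-w^{t+1}\le\gamma\kappa(w^{t+1})^{1+\alpha}$. The mean value theorem then gives $(w^{t+1})^{-\alpha}-(w^t)^{-\alpha}\le\alpha\gamma\kappa$. By convexity of $\psi$ and (12),

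$$\psi(w^t)-\psi(w^{t+1})\ge\gamma\theta^2(w^{t+1})^{2+2\alpha}\ge\gamma\theta^2\big[(w^0)^{-\alpha}+\alpha\gamma\kappa(t+1)\big]^{-\nu},$$

which implies (11). ■

### C. Fast Subsystem

A long gap may be harmless if the fast state happens to lie near a stable direction. The main difficulty is to show that this cannot happen throughout a time window. Let $m^t$ be the distance from $q^t$ to the segment with endpoints $u^t$ and $p^t$.

*Lemma 3.2:* Let (8) hold on $[t,t')$ for an arbitrary sequence $q$, and let $P$ be selected at least $2j$ times in this interval.

(i) If $q$ is constant on $[t,t']$, then $m^{t'}\ge(1+\gamma)^jm^t$.

(ii) If $\gamma\le1$ and $m^i\le\delta$ on $[t,t')$, then $|u^{t'}-p^{t'}|\le\gamma^{2j}|u^t-p^t|+(t'-t)\delta$. ■

*Proof:* (i) We may assume $m^t>0$. By symmetry, let both $u^t-q$ and $p^t-q$ be at least $m^t$. Then (8) shows that $m$ is nondecreasing and that $u^i-q\ge(1+\gamma)m^t$ for all $i>t$. After two selections, $p-q$ satisfies the same bound. Repeating this argument $j$ times proves the claim.

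(ii) Write $q^i-p^i=\beta(u^i-p^i)+\zeta$ with $\beta\in[0,1]$ and $|\zeta|\le\delta$. If $P$ is not selected at time $i$, then

$$u^{i+1}-p^{i+1}=(1-\gamma\beta)(u^i-p^i)-\gamma\zeta.$$

If it is selected, the factor $1-\gamma\beta$ is replaced by $-\gamma\beta$. Iterating gives the claim. ■

Fix integers $h,j\ge1$ and put $\delta:=(2R+2)(1+\gamma)^{-j}$. A window $[r,r+4h)$ is *regular* if each of its four quarters contains at least $2j$ selections of $P$ and at least $2j$ selections of $Q$.

From now on, $t_k$ and $\ell_k$ refer to $Q$. The *$k$-frozen trajectory* is obtained from the same initial condition by deleting all selections of $Q$ after $t_k$. We call $t_k$ *critical* if this trajectory has $|u|>R$ at some time in $(t_k,t_k+4h]$.

*Lemma 3.3:* Let $\gamma\le1/2$ and $16h\delta\le1$. Suppose that, at all times $t$ of a regular window,

$$|u^t|\le R\quad\text{and}\quad\psi(w^t)-\psi(w^{t+1})>36h^2\delta.$$

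Then the window contains a critical time. ■

*Proof:* Both pairs are selected in the first quarter. Hence $|p^t|\le R$ and $|q^t|\le R+1$ in the remaining quarters.

Suppose that $m^t\le\delta$ on $[r+h,r+3h]$. The second quarter contains $2j$ selections of $P$, and $\gamma^2\le(1+\gamma)^{-1}$. For $t\in[r+2h,r+3h]$, Lemma 3.2(ii) therefore gives

$$|u^t-p^t|\le2R\gamma^{2j}+2h\delta\le(2h+1)\delta.$$

At these times, $|u^t-q^t|$, $|p^t-q^t|$, and $|u^{t+1}-u^t|$ are all at most $4h\delta$. If $Q$ is selected at a time $t$ in the third quarter, (9) yields

$$\big|\tanh\big(u^t+\psi(w^t)\big)\big|=|q^{t+1}-u^t|\le8h\delta\le\tfrac12.$$

Hence $|u^t+\psi(w^t)|\le16h\delta$. There are two such times $t<t'$, and they satisfy

$$\psi(w^t)-\psi(w^{t'})\le32h\delta+|u^{t'}-u^t|\le32h\delta+4h^2\delta\le36h^2\delta.$$

This contradicts the hypothesis.

Thus $m^t>\delta$ for some $t\in[r+h,r+3h]$. Let $t_k\in[r,t)$ be the last selection of $Q$ before $t$. The $k$-frozen trajectory agrees with the true one up to time $t$. If $t_k$ were not critical, the frozen trajectory would have $|u|\le R$ on $[t,r+4h]$ and would obey (8) there with constant $q$. By Lemma 3.2(i) and the selections in the fourth quarter, it would satisfy

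$$m^{r+4h}>(1+\gamma)^j\delta=2R+2.$$

This is impossible, because $m\le|u-q|\le2R+1$. ■

### D. Returning to the Random Signal

Fix $\gamma\le1/2$. For integers $K,N_0\ge1$, let $\mathcal E$ be the event on which

- $\gamma A\le(w^0)^{-\alpha}$;
- $|u^t|\le R$ for all $t\ge N_0$;
- $\#\{t<N\mid a^t>K\}\le N/32$ for all $N\ge N_0$.

We prove that $\mathbb P(\mathcal E)=0$. For a large integer $h$, set

$$j:=\Big\lfloor\frac h{4K}\Big\rfloor-1,\quad \varepsilon:=\frac{\log(1+\gamma)}{4K(\nu+1)},\quad M:=\lceil e^{\varepsilon h}\rceil,\quad N:=8Mh.$$

Take $h$ large enough that $j\ge1$ and $N\ge N_0$, and split $[N,2N)$ into $2M$ windows of length $4h$.

First, we count regular windows. On $\mathcal E$, at most $Mh/2$ times in $[N,2N)$ have $a^t>K$. So at least $M$ windows contain at most $h/2$ such times. Consider a quarter of one of these windows, and discard its first $K$ times. At least $h/2-K$ of the remaining times have $a^t\le K$. At each of them, the last selection of any given pair lies in the quarter, and one selection accounts for at most $K$ of them. Each pair is therefore selected at least $h/(2K)-1\ge2j$ times in the quarter. Hence these $M$ windows are regular.

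Second, we apply Lemma 3.3. We have $\delta=O(e^{-(\nu+1)\varepsilon h})$. By Lemma 3.1, the decrements of $\psi(w^t)$ on $[N,2N)$ are at least $c_0(2N)^{-\nu}$, which has order $h^{-\nu}e^{-\nu\varepsilon h}$. The hypotheses of Lemma 3.3 thus hold for all $h$ above a deterministic threshold. On $\mathcal E$, there are then at least $M$ critical times $t_k\ge N$. Each critical time $t_k\ge N$ has $\ell_k<4h$ on $\mathcal E$. Otherwise the true trajectory would agree with the $k$-frozen one up to $t_k+4h$ and would reach $|u|>R$.

Finally, let $\mathcal G_k$ be generated by $t_0,\dots,t_k$ and the entire signals of all pairs other than $Q$. Whether $t_k$ is critical is determined by $\mathcal G_k$, while $\ell_k$ is independent of $\mathcal G_k$. Conditioning successively at the first $M$ critical times in $[N,\infty)$ gives

$$\mathbb P(\mathcal E)\le\mathbb P(\ell<4h)^M\le\exp\big(-e^{\varepsilon h}\,\mathbb P(\ell\ge4h)\big).$$

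The sequence $e^{\varepsilon h}\mathbb P(\ell\ge4h)$ is unbounded, since otherwise $\ell$ would have an exponential moment. Hence $\mathbb P(\mathcal E)=0$.

Take the union over $K$ and $N_0$ and use tightness. Almost surely on $\{\gamma A\le(w^0)^{-\alpha}\}$, we obtain $|u^t|>R$ infinitely often. The probability of $\{\gamma A\le(w^0)^{-\alpha}\}$ tends to one as $\gamma\downarrow0$.

With $\chi(u)=u^2/2$, the conclusion applies to every integer $R$, which proves (6). With $R=1$ and a compactly supported $\chi$, all components are bounded below, which proves the last assertion. ■

## IV. Proofs of the Remaining Results

### A. Proof of Theorem 2.2

Sufficiency is [1, Thm. 2.3], and it also follows from Theorem A.1 below.

For necessity, take a pair $(b,s)$ with unbounded age and a coordinate $u$ in block $b$. Let $y$ collect the other coordinates. Set $f_s:=\phi(u)+\frac12\|y\|^2$ and let the other components vanish, where $\phi$ is even and

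$$\phi'(u)=\begin{cases}u&0\le u\le1,\\2-u&1\le u\le3,\\u-4&u\ge3.\end{cases}$$

Assumption 2.1 holds with $L=1$, and the stationary values of $u$ are $0,\pm2,\pm4$. Note that $\phi'(\pm2+\xi)=-\xi$ for $|\xi|\le1$.

Suppose the pair is selected finitely often. Start exactly from $u^0=2+\xi$ with $\xi>0$ so small that all sampled values of $u$ lie in $(2,3]$. The stored derivative is eventually a negative constant, so $u^t\to\infty$.

Otherwise, the numbers $g_k:=1+\gamma(\ell_k-1)$ are unbounded. Choose an infinite set $J$ of indices with $\sum_{k\in J}1/g_k\le1/8$. Let $\sigma_{-1}=\sigma_0=2$. For $k\ge0$, put $\sigma_{k+1}=-\sigma_k$ if $k\in J$, and $\sigma_{k+1}=\sigma_k$ otherwise.

With $t_{-1}:=0$, we seek an exactly initialized trajectory such that $u^{t_k}=\sigma_k+\xi_k$ and $|\xi_k|\le1$ for all $k\ge-1$. The first step after $t_k$ uses the previous sample, and the other $\ell_k-1$ steps use the new one. It therefore suffices to find $|\xi_k|\le1$ with

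$$\xi_0=(1+\gamma t_0)\xi_{-1},\qquad \xi_{k+1}=g_k\xi_k+\gamma\xi_{k-1}-(\sigma_{k+1}-\sigma_k). \tag{13}$$

Set $r_{-1}:=1+\gamma t_0$ and $\omega_{-1}:=0$, and define for $k\ge0$

$$r_k:=g_k+\frac\gamma{r_{k-1}},\qquad \omega_k:=-\frac{\gamma\omega_{k-1}+\sigma_{k+1}-\sigma_k}{r_k}.$$

Since $r_k\ge g_k\ge1$ and $\gamma\le1/2$, we have $\sum_k|\omega_k|\le2\sum_{k\in J}4/g_k\le1$. Hence

$$\xi_k:=-\sum_{i\ge k}\frac{\omega_i}{r_k\cdots r_{i-1}}$$

satisfies $|\xi_k|\le1$, where an empty product equals one. It also satisfies $\xi_{k+1}=r_k(\xi_k+\omega_k)$. For $k=-1$, this is the first equation in (13). For $k\ge0$, it gives

$$\xi_{k+1}=g_k\xi_k+\gamma(\xi_{k-1}+\omega_{k-1})+r_k\omega_k,$$

which is the second.

The resulting trajectory visits both $[1,3]$ and $[-3,-1]$ infinitely often, with steps of length at most $1/2$. It therefore satisfies $1/4\le u^t\le3/4$ infinitely often, and (3) fails. ■

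### B. Proof of Theorem 2.4

Apply Lemma A.3 to a pair with infinite mean and another pair in the same block $b$. We can label them $P=(b,s')$ and $Q=(b,s)$ so that, almost surely,

$$\limsup_{t\to\infty}\frac{N_P(t)}{1+N_Q(t)}=\infty, \tag{14}$$

where $N_P(t)$ and $N_Q(t)$ count selections before time $t$.

Let $u$ be a coordinate in block $b$. Set $f_{s'}:=-u^2/2$ and $f_s:=\eta\|x\|^2/2$, and let the other components vanish. The sum is strongly convex for $\eta\in[2,3]$. From an exact initialization with $u^0=1$,

$$u^{t+1}=u^t+\gamma\big(u^{\tau_P(t)}-\eta\,u^{\tau_Q(t)}\big).$$

Fix $\gamma$ and a signal satisfying (14). By induction, $u^t$ is a polynomial in $\eta$ of degree at most $1+N_Q(t)$. At $\eta=0$, the recursion is (8) with $q=0$ and $m^0=1$. So Lemma 3.2(i) gives $|u^t|\ge(1+\gamma)^{\lfloor N_P(t)/2\rfloor}$ there.

We use the following form of the Remez inequality [14, Sec. 5.1]. If a real polynomial of degree at most $k$ is bounded in modulus by $R$ on a subset of measure $\varepsilon>0$ of a real interval $I$, then it is bounded by $R(4|I|/\varepsilon)^k$ on $I$.

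Suppose that $\{\eta\in[2,3]\mid\sup_t|u^t|\le R\}$ has measure $\varepsilon>0$ for some $R$. Taking $I=[0,3]$ yields

$$(1+\gamma)^{\lfloor N_P(t)/2\rfloor}\le R\,(12/\varepsilon)^{1+N_Q(t)}\quad\text{for all }t,$$

contrary to (14). Thus $u^t$ is unbounded for almost every $\eta\in[2,3]$. By Fubini's theorem, some fixed $\eta$ gives almost sure unboundedness for almost every $\gamma$. ■

### C. Proof of Corollary 2.5

In (i), sufficiency follows from Theorem A.1. Conversely, suppose some gap law has no exponential moment. If any mean is infinite, Theorem 2.4 applies. Otherwise the signal is almost surely tight, and Theorem 2.3 applies.

In (ii), necessity follows from Theorem 2.4. Sufficiency follows from Theorem A.2, where (5) allows $K$, and hence $\bar\gamma$, to be chosen deterministically. ■

## V. Conclusions

In this paper, we showed that the essentially cyclic rule of [1] cannot be weakened for deterministic signals on the full nonconvex class. For renewal signals with $S,n\ge2$, it can be weakened exactly to exponential tails, and to finite means under the PL condition. Our examples for random signals use a nonconvex component. They leave open the thresholds for convex components, for $S=1$, and, in Corollary 2.5(i), for $n=1$.

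## Appendix

### A. Convergence under Conditional Exponential Moments

Let Assumption 2.1 hold, and define

$$\Lambda:=SBL,\quad e^t_{b,s}:=d^t_{b,s}-\nabla_bf_s(x^t),\quad E^t:=\sum_{b,s}\|e^t_{b,s}\|,\quad z^t:=\|\nabla f(x^t)\|+E^t.$$

The update has the form $x^{t+1}=x^t-\gamma(\nabla f(x^t)+e)$ with $\|e\|\le E^t$. Hence $\|x^{t+1}-x^t\|\le\gamma z^t$. For every signal, Lipschitz continuity gives

$$E^{t+1}\le E^t+\gamma\Lambda z^t,\qquad z^{t+1}\le(1+2\gamma\Lambda)z^t. \tag{15}$$

If $(b,s)$ has been selected before $t$, then also

$$\|e^t_{b,s}\|\le\gamma L\sum_{i=\tau_{b,s}(t)}^{t-1}z^i. \tag{16}$$

For $\gamma\Lambda\le1$, the descent lemma and the identity $2\langle g,g+e\rangle=\|g\|^2+\|g+e\|^2-\|e\|^2$ give

$$f(x^{t+1})\le f(x^t)-\tfrac\gamma2\|\nabla f(x^t)\|^2+\tfrac\gamma2(E^t)^2. \tag{17}$$

The next result needs no independence. Let $\mathcal F_t$ be generated by the signal up to time $t$.

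*Theorem A.1:* Let Assumption 2.1 hold. Suppose that, for some $\lambda,D>0$, every pair satisfies $\mathbb Ee^{\lambda t_0}\le D$ and $\mathbb E[e^{\lambda\ell_k}\mid\mathcal F_{t_k}]\le D$ for all $k$. If

$$\gamma\Lambda\le\min\big\{1,\ \lambda/8,\ (8D)^{-1/2}(\lambda/6)^{3/2}\big\},$$

then, for every initial condition, $\mathbb E\sum_t(z^t)^2<\infty$ and (3) holds almost surely. ■

*Proof:* Fix a pair. By (15), the sum of $\|e^t_{b,s}\|^2$ over $t\le t_0$ is at most $(t_0+1)e^{\lambda t_0/2}(z^0)^2$, which has finite mean. By (15), (16), and $\ell^3\le(6/\lambda)^3e^{\lambda\ell/2}$,

$$\sum_{t=t_k+1}^{t_{k+1}}\|e^t_{b,s}\|^2\le\gamma^2L^2\ell_k^3e^{4\gamma\Lambda\ell_k}(z^{t_k})^2\le\gamma^2L^2(6/\lambda)^3e^{\lambda\ell_k}(z^{t_k})^2.$$

Let $Z_N:=\mathbb E\sum_{t\le N}(z^t)^2$, which is finite by (15). Condition on $\mathcal F_{t_k}$, and sum over $t_k\le N$ and over all pairs. Since $(E^t)^2\le SB\sum_{b,s}\|e^t_{b,s}\|^2$, we obtain

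$$\mathbb E\sum_{t\le N}(E^t)^2\le C_0+\gamma^2\Lambda^2D(6/\lambda)^3Z_N\le C_0+\tfrac18Z_N,$$

with $C_0$ independent of $N$. Summing (17) now gives

$$Z_N\le\tfrac4\gamma\big(f(x^0)-f^\star\big)+4\,\mathbb E\sum_{t\le N}(E^t)^2\le\tfrac4\gamma\big(f(x^0)-f^\star\big)+4C_0+\tfrac12Z_N.$$

Thus $\sup_NZ_N<\infty$, and $\sum_t(z^t)^2<\infty$ almost surely. By (17) and radial unboundedness, the iterates are then bounded. Since $z^t\to0$, (3) follows. ■

### B. Linear Convergence under Tight Signals

*Theorem A.2:* Let Assumption 2.1 hold, together with the PL inequality $\|\nabla f\|^2\ge2\mu(f-f^\star)$ for some $\mu>0$. Set $C:=\Lambda(1+\sqrt{2\Lambda/\mu})$. Given a tight deterministic signal, choose an integer $K\ge1$ for which the upper limit in (4) is below $\mu/(2\mu+8C)$. Then, for $\gamma\le1/(2CK)$,

$$V^t:=\max\{f(x^t)-f^\star,\ (E^t)^2/\mu\}\le\Gamma e^{-\gamma\mu t/4}V^0,$$

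where $\Gamma<\infty$ does not depend on $t$ or on the initial condition. ■

*Proof:* Smoothness gives $\|\nabla f\|^2\le2\Lambda(f-f^\star)$. Hence $\mu\le\Lambda\le C$ and $\Lambda z^t\le C\sqrt{\mu V^t}$. Put $\rho:=1-\gamma\mu/2$, so that $\rho^K\ge3/4$.

Call $t$ *good* if $t>K$ and $a^t\le K$. Let $W^0:=V^0$. Set $W^{t+1}:=\rho W^t$ if $t+1$ is good, and $W^{t+1}:=(1+\gamma C)^2W^t$ otherwise. We prove $V^t\le W^t$ by induction.

By (17) and the PL inequality, $f(x^{t+1})-f^\star\le\rho V^t\le W^{t+1}$. If $t+1$ is not good, (15) gives $E^{t+1}\le(1+\gamma C)\sqrt{\mu W^t}=\sqrt{\mu W^{t+1}}$. If it is good, (16) and $W^i\le\rho^{-(t+1-i)}W^{t+1}$ give

$$E^{t+1}\le\gamma C\sum_{i=t+1-K}^t\sqrt{\mu W^i}\le\gamma CK\rho^{-K/2}\sqrt{\mu W^{t+1}}\le\sqrt{\mu W^{t+1}}.$$

This completes the induction. If $\beta_t$ counts the times in $[1,t]$ that are not good, then

$$W^t\le V^0\exp\big(-\gamma\mu t/2+\gamma(\mu/2+2C)\beta_t\big).$$

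By the choice of $K$, $(\mu/2+2C)\beta_t\le\mu t/4$ for all large $t$. ■

For strongly convex $f$ with minimizer $x^\star$, $V^t$ is equivalent to $\|x^t-x^\star\|^2+\|d^t-G(x^t)\|^2$. Thus [1, Cor. 2.4] extends to all tight signals.

### C. Renewal Processes with Infinite Mean

The following lemma is a variant of the comparisons of Kesten [15] and Erickson [16]. Its proof uses the truncated means of [16].

*Lemma A.3:* Consider two independent pairs of renewal type, with gap variables $\ell,\ell'$ and selection counts $N(t),N'(t)$. If $\mathbb E\ell+\mathbb E\ell'=\infty$, then, possibly after exchanging the pairs, $\limsup_tN'(t)/(1+N(t))=\infty$ almost surely. ■

*Proof:* For $y\ge1$, let $m(y):=\mathbb E\min\{\ell,y\}+\mathbb E\min\{\ell',y\}$. This function is nondecreasing and unbounded, and $m(y)/y$ is nonincreasing. Hence $\min\{\ell,y\}/m(y)\le\ell/m(\ell)$, and likewise for $\ell'$. If both $\ell/m(\ell)$ and $\ell'/m(\ell')$ were integrable, dominated convergence would give $1=m(y)/m(y)\to0$. We may therefore assume $\mathbb E[\ell/m(\ell)]=\infty$.

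Let $H(y):=\#\{k\ge0\mid t'_k-t'_0<y\}$. Markov's inequality for the truncated gaps gives $\mathbb P(t'_k-t'_0\ge y)\le km(y)/y$. Taking $k=\lfloor\varepsilon y/m(y)\rfloor$ yields

$$\mathbb P\big(H(y)\ge\varepsilon y/m(y)\big)\ge1-\varepsilon.$$

Put $\bar F(y):=\mathbb P(\ell>y)$ and

$$Y:=\sum_{k\ge0}\bar F(t'_k-t'_0)=\sum_{y\ge1}\mathbb P(\ell=y)H(y).$$

If some event $\{Y\le R\}$ had probability $2\varepsilon>0$, integrating $Y$ over it would give $R\ge\varepsilon^2\mathbb E[\ell/m(\ell)]=\infty$. So $Y=\infty$ almost surely.

Since $t'_k\le t'_{k+t'_0}-t'_0$ and $\bar F$ is nonincreasing, it follows that $\sum_k\bar F(t'_{ik})=\infty$ for every integer $i\ge1$. Condition on the primed process and apply the second Borel-Cantelli lemma. Almost surely, $\ell_k>t'_{ik}$ for infinitely many $k$. For these $k$, we have $N(t_{k+1})=k+1$ and $N'(t_{k+1})>ik$. As $i$ is arbitrary, the claim follows. ■
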